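# Convex finite-point existence criteria for equilibrium problems with zero diagonal reduce to weighted triangle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangle inequality yields solutions of equilibrium problems on domains with no convex structure. We determine which other hypotheses do so, among those that confine the values of the bifunction on every $k$-tuple of points to a fixed convex set. For bifunctions vanishing on the diagonal, such a hypothesis guarantees a solution of every continuous problem on a compact metric space if and only if it implies a weighted triangle inequality on three points. Apart from nonnegativity, the weakest such hypotheses are parametrized by the open unit square. A related characterization holds for vector problems. If the convex set is a cone and only lower semicontinuity in the second variable is available, then nonnegativity or the ordinary triangle inequality is necessary. If the diagonal is left free, the question for continuous problems is undecidable, even for finitely many linear inequalities.

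**Keywords:** Equilibrium problems; triangle inequality; cyclic antimonotonicity; Ekeland's principle; undecidability.

## 1 Introduction

Given a nonempty set $D$ and a bifunction $f:D\times D\to\mathbb R$, the equilibrium problem asks for
$$\bar x\in D\ \text{ such that }\ f(\bar x,y)\ge 0\ \text{ for all } y\in D. \tag{EP}$$
Optimization problems, variational inequalities and Nash games take this form with $f(x,x)=0$ (see [5]).

The existence theory that starts with Ky Fan [11] relies on convexity. A second theory, developed in [4, 5, 16], relies on the inequality
$$f(x,y)\le f(x,z)+f(z,y),\qquad\forall x,y,z\in D. \tag{1}$$
Castellani, Pappalardo and Passacantando [8] proved that (1) gives a solution on a compact metric space as soon as one function $f(\bar z,\cdot)$ is lower semicontinuous from above. They also showed that the bifunctions satisfying (1) form a convex cone, whose lineality space consists of the optimization problems. This leads to two questions. Which inequalities can take the place of (1)? Does any of them produce equilibria by a mechanism other than the minimization of an explicit function?

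Several weaker hypotheses are known. Castellani and Giuli [7] used cyclic antimonotonicity,
$$\sum_{i=1}^n f(x_i,x_{i+1})\ge0\qquad\text{for all } n \text{ and all } x_1,\dots,x_n\in D,\ x_{n+1}=x_1, \tag{2}$$
which holds exactly when $f(x,y)\ge\varphi(y)-\varphi(x)$ for some function $\varphi$ (see also [1, 3]). Conditions on the signs of $f$ along cycles were studied in [9, 14]. Unlike (1), these hypotheses involve arbitrarily many points, and plane rotations show that no bound on $n$ can be imposed in (2) (see [2]). They therefore do not tell us which conditions on a fixed number of points give existence. The closest classification we know of concerns a different setting, namely ordinal conditions on the $2\times2$ subgames of a bimatrix game [6].

In this paper we consider all hypotheses of the form
$$\big(f(x_a,x_b)\big)_{a,b=1}^k\in K,\qquad\forall x_1,\dots,x_k\in D, \tag{3}$$
where $k$ is any integer and $K$ is any convex set of matrices with zero diagonal. No convexity is required of $D$ or of $f$. Our main result says that (3) guarantees a solution for all continuous bifunctions on compact metric spaces if and only if, for some $\alpha,\beta\in[0,1]$, it implies
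$$f(x,y)\ge\alpha\,[f(z,y)-f(z,x)]+\beta\,[f(x,z)-f(y,z)],\qquad\forall x,y,z\in D. \tag{4}$$
Thus three points always suffice, and a solution is always found by minimizing $\alpha f(\bar z,\cdot)-\beta f(\cdot,\bar z)$ for an arbitrary $\bar z$. The two optimization problems used in Theorems 3.1 and 3.2 of [8] correspond to $(\alpha,\beta)=(1,0)$ and $(0,1)$.

Section 2 describes the classes defined by (4). Section 3 contains the main result, its vector form and a converse of Theorem 3.1 of [8]. Section 4 shows that no algorithmic classification exists when the diagonal of $f$ is unrestricted.

## 2 Properties of finite-point classes

In Sections 2 and 3 every bifunction takes values in $\mathbb R^m$ and **vanishes on the diagonal**. All domains are nonempty. If $F$ is a bifunction on $D$ and $\pi:T\to D$ is any map, we call
$$F^\pi(s,t)=F(\pi(s),\pi(t))$$
a *copy* of $F$ on $T$. The map $\pi$ need not be injective.

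**Definition 2.1.** Let $k\ge2$ and let $K$ be a convex set of bifunctions on $\{1,\dots,k\}$ with $0\in K$. The *convex finite-point class* $\mathcal C$ defined by $K$ assigns to each set $D$ the family
$$\mathcal C(D)=\{F:\ F^\pi\in K\text{ for every }\pi:\{1,\dots,k\}\to D\}.$$
We write $\mathcal C\subseteq\mathcal C'$ if $\mathcal C(D)\subseteq\mathcal C'(D)$ for every $D$.

The set $K$ need not be closed. Constant maps $\pi$ show that the requirement $0\in K$ only excludes the empty class. Each $\mathcal C(D)$ is convex and contains $0$, and copies of members are members. Hence any finite nonnegative combination of members of $\mathcal C(D)$ has a positive multiple in $\mathcal C(D)$.

For $m=1$, let $\mathcal A$ be the class defined by (1), and let $\mathcal A_{\alpha,\beta}$ be the class defined by (4), for any real $\alpha,\beta$. In particular, $\mathcal A_{0,0}$ consists of the nonnegative bifunctions. Put
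$$\Sigma=\{(0,0)\}\cup\{(\alpha,\beta):0<\alpha<1,\ 0<\beta<1\}.$$

**Proposition 2.1.**

(i) *We have $\mathcal A=\mathcal A_{1,0}=\mathcal A_{0,1}\subseteq\mathcal A_{1/2,1/2}$. The last class contains every bifunction $\varphi(y)-\varphi(x)+s(x,y)$ with $s$ symmetric and nonnegative.*

(ii) *Every $\mathcal A_{\alpha,\beta}$ is contained in some $\mathcal A_{\alpha',\beta'}$ with $(\alpha',\beta')\in\Sigma$.*

(iii) *If $(\alpha,\beta)\in\Sigma$ and $\mathcal A_{\alpha,\beta}\subseteq\mathcal A_{\alpha',\beta'}$, then $(\alpha',\beta')=(\alpha,\beta)$.*

*Proof.* (i) This follows by substitution in (4).

(ii) We may assume that some member takes a negative value. Adding (4) to the same inequality with $x$ and $y$ exchanged gives $f(x,y)+f(y,x)\ge0$. If this sum vanishes for all members and all pairs, then (4) is always an equality. Every member then has the form $\varphi(y)-\varphi(x)$, and (i) applies.

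Otherwise, a positive combination of two copies gives a member on two points with $f(x,y)=-1$ and $f(y,x)=b>1$. Taking $z$ equal to the first argument in (4), for both orders of the two points, we get
$$\beta b\ge1-\alpha,\qquad(1-\alpha)b\ge\beta.$$
Since $b>1$, the numbers $\beta$ and $1-\alpha$ are both positive or both zero. Taking $z$ equal to the second argument gives the same conclusion for $\alpha$ and $1-\beta$. Thus either $(\alpha,\beta)\in\Sigma$ or $\mathcal A_{\alpha,\beta}=\mathcal A$.

(iii) Fix $u,v\in\mathbb R$ and define, on three points,
$$f(x,y)=\alpha u+\beta v,\quad f(y,x)=b,\quad f(z,x)=f(y,z)=M,\quad f(z,y)=M+u,\quad f(x,z)=M+v.$$
We claim that $f\in\mathcal A_{\alpha,\beta}$ if first $b$ and then $M$ are chosen large. This is clear for $(\alpha,\beta)=(0,0)$.

In the other cases, the nontrivial instances of (4) on two points have positive coefficients, so they hold. Of the six instances on distinct points, one is an equality and one reads $b\ge-\alpha u-\beta v$. The other four read $M\ge\pm(\alpha-\beta)M+O(1)$. This proves the claim.

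The inclusion now gives $\alpha u+\beta v\ge\alpha'u+\beta'v$ for all $u,v$. □

## 3 Existence of equilibria

We treat scalar and vector problems together. Let $U\subset\mathbb R^m\setminus\{0\}$ be an open cone, not necessarily convex, and consider the problem of finding
$$\bar x\in D\ \text{ such that }\ F(\bar x,y)\notin U\ \text{ for all }y\in D. \tag{VEP}$$
For $U=(-\infty,0)$ this is (EP). If $-U$ is the interior of an ordering cone, it is the weak vector equilibrium problem. For $U=\mathbb R^m\setminus\mathbb R^m_+$ it asks for a common solution of $m$ equilibrium problems.

We recall a standard observation. Suppose that $D$ is compact, $F$ is continuous and (VEP) has no solution. Then finitely many of the open sets $\{x:F(x,y)\in U\}$ cover $D$. Hence there is a periodic sequence $(x_i)_{i\in\mathbb Z}$ with
$$F(x_i,x_{i+1})\in U,\qquad\forall i\in\mathbb Z. \tag{5}$$

The following notion is much weaker than a cycle of this kind.

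**Definition 3.1.** A *hidden path* of a bifunction $G$ consists of points $z,x_0,\dots,x_p$, with $p\ge1$, such that
$$G(x_{i-1},x_i)\in U\quad(1\le i\le p),\qquad G(z,x_0)=G(z,x_p),\qquad G(x_0,z)=G(x_p,z).$$

The path need not close up. We only ask that its ends look the same from $z$. The main step is to turn a hidden path into a cycle without violating any convex condition on $k$ points.

Fix $k\ge2$ and a hidden path of $G$. Restrict $G$ to $S=\{z,x_0,\dots,x_p\}$ and put
$$w=G(x_0,x_p),\quad w'=G(x_p,x_0),\quad c=G(x_0,z),\quad c'=G(z,x_0),\quad e=|S|^k\sum_{a,b\in S}G(a,b).$$
For a finite set $T$, we write *$F\succeq0$ on $T$* if the restriction of $F$ to $T\times T$ is a nonnegative combination of copies of $G$. This property is preserved by nonnegative combinations and by taking copies.

Let $\Delta$ be the bifunction equal to $e$ off the diagonal. On a set $T$ with $|T|\le k$, it equals $|S|^{k+2-|T|}$ times the sum of $G^\pi$ over all maps $\pi:T\to S$. Therefore
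$$\Delta\succeq0\quad\text{and}\quad\Delta-G^\pi\succeq0\quad\text{on }T,\qquad\text{for every }\pi:T\to S. \tag{6}$$
For a set $I$, let $\delta_I$ equal $e$ when exactly one of its arguments lies in $I$, and $0$ otherwise. It is a copy of the bifunction $\Delta$ on two points, so $\delta_I\succeq0$ on every finite set.

Divide $\mathbb Z$ into *blocks* $\{p\theta,\dots,p\theta+p-1\}$, indexed by $\theta\in\mathbb Z$. Below, $s$ and $t$ denote the block indices of the integers $\xi$ and $\eta$. Fix integers $Q\ge3$ and $r\ge1$. For each $\theta$ we define three copies of $G$ on $\mathbb Z$ by saying where each block is sent.

| copy | sent to $x_0$ | sent to $x_p$ | sent to $z$ |
|---|---|---|---|
| $\Gamma_\theta$ | $s\le\theta$ | none | $s>\theta$ |
| $H_\theta$ | $s\le\theta$ | $\theta<s\le\theta+r$ | $s>\theta+r$ |
| $L_\theta$ | $\theta-r\le s\le\theta$ | $\theta<s\le\theta+r$ | all other blocks |

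A fourth copy $L'_\theta$ is defined like $L_\theta$, except that $p\theta+i$ is sent to $x_i$ for $0\le i<p$. Set
$$M=\sum_\theta(H_\theta-\Gamma_{\theta+r}),\qquad J=\sum_\theta(L'_\theta-L_\theta),\qquad R=\frac{3k}{Q}\sum_I\delta_I,$$
where $I$ runs over the unions of $Qr$ consecutive blocks. Finally, set
$$F_r=M+J+R,\qquad\Gamma=k\Delta+\sum_\theta\Gamma_\theta.$$
At each pair of points these sums have finitely many nonzero terms. Notice that $\Gamma$ does not depend on $r$.

Because $x_0$ and $x_p$ look the same from $z$, the difference $H_\theta-\Gamma_{\theta+r}$ equals $w$ if $s\le\theta<t\le\theta+r$, equals $w'$ if $t\le\theta<s\le\theta+r$, and vanishes otherwise. Counting terms, we obtain
$$M(\xi,\eta)=\begin{cases}\min\{t-s,r\}\,w&\text{if }s\le t,\\ \min\{s-t,r\}\,w'&\text{if }s>t,\end{cases}\qquad R(\xi,\eta)=\frac{6k}{Q}\min\{|s-t|,Qr\}\,e. \tag{7}$$
Moreover, $L'_\theta-L_\theta$ vanishes unless one of its arguments is $p\theta+i$ with $0<i<p$. It follows that $F_r$ is bounded and that, for $\xi\equiv i-1\pmod p$,
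$$F_r(\xi,\xi+1)=\begin{cases}G(x_{i-1},x_i)&\text{if }1\le i<p,\\ G(x_{p-1},x_p)+(6k/Q)\,e&\text{if }i=p.\end{cases} \tag{8}$$

**Lemma 3.1.** *Let $T\subset\mathbb Z$ have at most $k$ elements.*

(i) *We have $F_r+\Gamma\succeq0$ on $T$.*

(ii) *If no two points of $T$ have block indices with $r<|s-t|<Qr$, then $F_r\succeq0$ on $T$.*

*Proof.* (i) We have
$$F_r+\Gamma=\sum_\theta H_\theta+(J+k\Delta)+R.$$
At most $k$ terms of $J$ are nonzero on $T$, so $J+k\Delta\succeq0$ by (6). The other two summands are also $\succeq0$.

(ii) Since $2r<Qr$, the relation $|s-t|\le r$ is an equivalence relation on $T$. Call its classes *clusters*. For a cluster $A$, let $\Theta_A$ be the smallest interval of integers containing its block indices. This interval has diameter at most $r$, and the intervals of different clusters are at distance at least $Qr$. Their union $\Theta$ has at most $k(r+1)\le2kr$ elements. Choose a set $T_0$ with one point from each cluster, and let $\kappa:T\to T_0$ send each point to its representative.

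For $\theta\in\Theta_A$, the map defining $L_\theta$ sends $A$ into $\{x_0,x_p\}$ and $T\setminus A$ to $z$. Consider, on $T$,
$$M'=M-\sum_{\theta\in\Theta}L_\theta.$$
By (7), $M'$ vanishes on pairs from the same cluster. If $\xi\in A$ and $\eta\in B$ with $A\ne B$, then
$$M'(\xi,\eta)=M(\xi,\eta)-|\Theta_A|\,c-|\Theta_B|\,c',$$
and $M(\xi,\eta)$ is $rw$ or $rw'$ according to the order of $A$ and $B$. Thus $M'$ depends only on the clusters of its arguments, that is, $M'=(M')^\kappa$.

On $T_0$, the difference $H_\theta-\Gamma_{\theta+r}$ vanishes unless some block index of $T_0$ lies in $(\theta,\theta+r]$. This happens for at most $kr$ values of $\theta$. Hence, on $T_0$, $M'$ is a sum of copies of $G$ minus at most $3kr$ copies. Applying (6) on $T_0$ and composing with $\kappa$, we get
$$M'+3kr\,\Delta^\kappa\succeq0\quad\text{on }T.$$

For each cluster $A$, at least $Qr-r\ge Qr/2$ of the sets $I$ contain $A$, and these sets meet no other cluster. Since $\sum_A\delta_A=2\Delta^\kappa$ on $T$, it follows that
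$$R-3kr\,\Delta^\kappa\succeq0\quad\text{on }T.$$

Finally, $\Theta$ contains all block indices of $T$, so $J=\sum_{\theta\in\Theta}(L'_\theta-L_\theta)$ on $T$. Therefore
$$F_r=\sum_{\theta\in\Theta}L'_\theta+(M'+3kr\,\Delta^\kappa)+(R-3kr\,\Delta^\kappa)\succeq0\quad\text{on }T.\qquad\square$$

A set of $k$ points has fewer than $k^2$ mutual distances. A fixed multiple of $\Gamma$ is therefore enough to correct the bifunctions $F_r$ at arbitrarily many scales, while their contributions (8) accumulate. The resulting sum resembles the almost additive function $t\log|t|$, used by Ribe [17] for a different purpose.

**Lemma 3.2.** *If a member of a convex finite-point class $\mathcal C$ has a hidden path, then there are a finite set $D$ and a member of $\mathcal C(D)$ for which (VEP) has no solution.*

*Proof.* Let $G$ be such a member and let $k$ be as in Definition 2.1. For $N\ge1$ put
$$\Phi=k^2\Gamma+\sum_{j=1}^N F_{Q^j}.$$
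Let $|T|\le k$. The intervals $(Q^j,Q^{j+1})$ are disjoint, so the hypothesis of Lemma 3.1(ii) fails for at most $k^2$ indices $j$. We apply part (i) to these indices and part (ii) to the others. Since also $\Gamma\succeq0$, we obtain $\Phi\succeq0$ on $T$.

Let $D=\mathbb Z/pn\mathbb Z$ with $n\ge2$. For $0\le l<n$, let $\pi_l(\xi)$ be the representative of $\xi+pl$ in $\{0,\dots,pn-1\}$, and define
$$F=\frac1{nN}\sum_{l=0}^{n-1}\Phi^{\pi_l}.$$
Then $F\succeq0$ on every subset of $D$ with at most $k$ points. There are finitely many maps from $\{1,\dots,k\}$ to $D$, and $K$ is convex and contains $0$. Hence $\varepsilon F\in\mathcal C(D)$ for small $\varepsilon>0$.

If $\xi\equiv i-1\pmod p$ with $1\le i<p$, then (8) gives
$$F(\xi,\xi+1)=G(x_{i-1},x_i)+\frac{k^3}{N}\,e.$$
If $\xi\equiv p-1\pmod p$, then $n-1$ terms of the average are values of $\Phi$ at consecutive integers. The remaining term is
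$$\Phi(pn-1,0)=k^2(n-1)\,c'+O(1),$$
where $O(1)$ is bounded in $n$ for fixed $Q$ and $N$. Thus $F(\xi,\xi+1)$ is the same for all such $\xi$, and as $n\to\infty$ it tends to
$$G(x_{p-1},x_p)+\frac{6k}{Q}\,e+\frac{k^2}{N}\,(c+c'+ke).$$
The vectors $G(x_{i-1},x_i)$ lie in the open cone $U$. Choosing $Q$, then $N$, then $n$ large, we get $\varepsilon F(\xi,\xi+1)\in U$ for every $\xi\in D$. □

**Theorem 3.1.** *Let $\mathcal C$ be a convex finite-point class of $\mathbb R^m$-valued bifunctions vanishing on the diagonal, and let $U\subset\mathbb R^m\setminus\{0\}$ be an open cone. The following are equivalent.*

(i) *(VEP) has a solution for every compact metric space $D$ and every continuous $F\in\mathcal C(D)$.*

(ii) *(VEP) has a solution for every Lipschitz $F\in\mathcal C([0,1])$.*

(iii) *(VEP) has a solution for every finite $D$ and every $F\in\mathcal C(D)$.*

(iv) *No member of $\mathcal C$ has a hidden path.*

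(v) *There are $a,b\in\mathbb R^m$ such that, for every $D$, every $F\in\mathcal C(D)$ and every $z\in D$, the function*
$$\varphi_z(x)=\langle a,F(z,x)\rangle-\langle b,F(x,z)\rangle$$
*satisfies $\varphi_z(y)<\varphi_z(x)$ whenever $F(x,y)\in U$.*

*Proof.* Under (v), every minimizer of $\varphi_z$ is a solution, so (v) implies (i). Clearly (i) implies (ii), and (iii) implies (iv) by Lemma 3.2.

(ii) ⇒ (iii). If (iii) fails, take a member $F$ and a sequence of period $n$ satisfying (5). On $[0,n]$ define
$$\tilde F(s,t)=\int_0^1F\big(x_{\lfloor s+\theta\rfloor},x_{\lfloor t+\theta\rfloor}\big)\,d\theta.$$
This bifunction is Lipschitz. On each $k$-tuple it is a finite convex combination of elements of $K$, so it belongs to $\mathcal C([0,n])$. For $s<n$ and $i=\lfloor s\rfloor$ we have
$$\tilde F(s,i+1)=(i+1-s)\,F(x_i,x_{i+1})\in U.$$
Also $\tilde F(n,1)=F(x_0,x_1)\in U$. After rescaling the interval, this contradicts (ii).

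(iv) ⇒ (v). Let $\hat{\mathcal C}$ be the convex cone generated by $\mathcal C(\{x,y,z\})$, where $x,y,z$ are three distinct symbols. For $F\in\hat{\mathcal C}$ put
$$v(F)=\big(F(z,y)-F(z,x),\ F(x,z)-F(y,z)\big)\in\mathbb R^{2m}.$$
Exchanging $x$ and $y$ changes the sign of $v(F)$. Hence the convex cone $V=v(\hat{\mathcal C})$ is a linear subspace. Let
$$W=\{v(F):F\in\hat{\mathcal C},\ F(x,y)\in U\}.$$
This cone is open in $V$. Indeed, $F(x,y)$ stays in $U$ when we add to $F$ small nonnegative multiples of finitely many elements of $\hat{\mathcal C}$ whose images are a basis of $V$ and its negative.

Suppose that $0\in\operatorname{conv}W$. Then there are $F_1,\dots,F_p\in\hat{\mathcal C}$ with $F_i(x,y)\in U$ and $\sum_iv(F_i)=0$. On the set of symbols $\{z,x_0,\dots,x_p\}$, let $\pi_i$ fix $z$, send $x_j$ to $x$ for $j<i$, and send $x_j$ to $y$ for $j\ge i$. The bifunction $G=\sum_iF_i^{\pi_i}$ satisfies $G(x_{i-1},x_i)=F_i(x,y)$, and $\sum_iv(F_i)=0$ gives the two equalities in Definition 3.1. A small positive multiple of $G$ then contradicts (iv).

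Thus $\operatorname{conv}W$ is open in $V$ and does not contain $0$. Some linear functional $(a,b)$ is therefore negative on $W$; if $W$ is empty, any functional will do. Applying this to the copy of $F$ determined by any three points of $D$, we obtain (v). □

We say that $\mathcal C$ *guarantees existence* if these conditions hold. For scalar problems we can now give the complete list.

**Theorem 3.2.** *Let $\mathcal C$ be a convex finite-point class of real bifunctions vanishing on the diagonal. The following are equivalent.*

(i) *$\mathcal C$ guarantees existence for (EP).*

(ii) *No member of $\mathcal C$ on three points satisfies*
$$f(x,y)<0,\qquad f(z,x)=f(z,y),\qquad f(x,z)=f(y,z). \tag{9}$$

(iii) *$\mathcal C\subseteq\mathcal A_{\alpha,\beta}$ for some $(\alpha,\beta)\in\Sigma$.*

(iv) *Every member of $\mathcal C$ is cyclically antimonotone.*

*The maximal convex finite-point classes that guarantee existence for (EP) are exactly the classes $\mathcal A_{\alpha,\beta}$ with $(\alpha,\beta)\in\Sigma$, and these are distinct.*

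*Proof.* Configuration (9) is a hidden path, so (i) implies (ii). Summing (4) along a cycle with $z$ fixed shows that (iii) implies (iv). Condition (iv) excludes (5), so it implies (i).

Assume (ii). With the notation of the previous proof, define on $V$
$$\sigma(u)=\inf\{f(x,y):f\in\hat{\mathcal C},\ v(f)=u\}.$$
If $f,g\in\hat{\mathcal C}$ satisfy $v(f)=u$ and $v(g)=-u$, then $v(f+g)=0$, and (ii) gives $f(x,y)+g(x,y)\ge0$. Hence $\sigma$ is finite and $\sigma(0)=0$. It is sublinear because $\hat{\mathcal C}$ is a convex cone. By the Hahn–Banach theorem it has a linear minorant $(\alpha,\beta)$, which means that $\mathcal C\subseteq\mathcal A_{\alpha,\beta}$. Proposition 2.1(ii) then gives (iii).

The last assertion follows from Proposition 2.1(iii). □

**Corollary 3.1.** *Let $\mathcal C$ satisfy the conditions of Theorem 3.2, let $D$ be compact and let $f\in\mathcal C(D)$. If $f(\bar z,\cdot)$ is lower semicontinuous and $f(\cdot,\bar z)$ is upper semicontinuous for one point $\bar z\in D$, then (EP) has a solution.*

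*Proof.* Since $\alpha,\beta\ge0$, the function $\alpha f(\bar z,\cdot)-\beta f(\cdot,\bar z)$ is lower semicontinuous. Its minimizers solve (EP) by (4). □

**Example 3.1.** Fix $\delta>0$ and $k\ge3$, and write $s(x,y)=f(x,y)+f(y,x)$. Consider the class defined by (2) for $n\le k$, together with
$$f(x,y)\le f(x,z)+f(z,y)+\delta\min\{s(x,z),s(z,y)\}.$$
It contains the bifunction on three points that has one value equal to $-1$ and all other off-diagonal values equal to $1+1/\delta$. This bifunction satisfies (9). So, however small $\delta$ and however large $k$ may be, the class contains a Lipschitz bifunction on $[0,1]$ with no equilibrium.

**Remark 3.1.** Theorem 3.2 adds the following to the results of [7, 8, 9, 14].

(a) It replaces the examination of all cycles by a test on three points. If $K$ is given by finitely many homogeneous linear inequalities, we may normalize $f(x,y)=-1$ in (9). The test is then a linear feasibility problem in three unknowns.

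(b) The function $\varphi$ supplied by (2) is in general built from chains of arbitrary length. When (2) follows from a convex finite-point condition, one row and one column of $f$ suffice, with weights independent of $f$ and $D$.

(c) By Proposition 2.1, the class $\mathcal A$ is not maximal. Its enlargement $\mathcal A_{1/2,1/2}$, which contains the bifunctions $\varphi(y)-\varphi(x)+d(x,y)^2$ on any metric space, is maximal.

**Remark 3.2.** Neither restriction in Definition 2.1 can be dropped. Condition (2) is convex but involves unboundedly many points. Transitivity of the relation $f(x,y)<0$ involves three points but is not convex. Each excludes (5), and each is satisfied by the three-point bifunction of Example 3.1. Hypotheses that refer to a linear, order or product structure on $D$ are not of the form (3) and are not classified here. This includes hypotheses that use the product structure of the systems in Section 4 of [8].

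We now turn to the weak continuity assumptions of [8]. A function $\varphi$ is *lower semicontinuous from above* if $\varphi(x)\le\lim\varphi(x_n)$ whenever $x_n\to x$ and $\varphi(x_n)$ is nonincreasing. The next result shows that, among conditions given by cones, these assumptions leave no nontrivial alternative to (1).

**Theorem 3.3.** *Let $\mathcal C$ be a convex finite-point class of real bifunctions vanishing on the diagonal, defined by a convex cone $K$. The following are equivalent.*

(i) *$\mathcal C\subseteq\mathcal A$ or $\mathcal C\subseteq\mathcal A_{0,0}$.*

(ii) *(EP) has a solution whenever $D$ is a compact metric space, $f\in\mathcal C(D)$, and some $f(\bar z,\cdot)$ is lower semicontinuous from above.*

(iii) *(EP) has a solution whenever $D$ is a compact metric space, $f\in\mathcal C(D)$, and every $f(x,\cdot)$ is lower semicontinuous.*

(iv) *Whenever $(D,d)$ is complete, $f\in\mathcal C(D)$, every $f(x,\cdot)$ is lower semicontinuous and bounded below, and $\varepsilon>0$, there is $\bar x\in D$ with $f(\bar x,y)+\varepsilon d(\bar x,y)\ge0$ for all $y\in D$.*

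*Proof.* For $\mathcal A_{0,0}$, statements (ii)–(iv) are trivial. For $\mathcal A$, statement (ii) is Theorem 3.1 of [8]. Statement (iv) for $\mathcal A$ goes back to [16]. Indeed, Ekeland's principle [10] gives $\bar x$ with $f(\bar z,y)-f(\bar z,\bar x)\ge-\varepsilon d(\bar x,y)$ for all $y$, and (1) applies. Clearly (ii) implies (iii).

It remains to show that (iii) and (iv) fail when (i) fails. In that case there are members $g,h$ and points such that
$$\gamma=g(x,y)-g(x,z)-g(z,y)>0,\qquad h(a,b)<0.$$
If $h(b,a)\le0$, the sum of $h$ and its transpose on $\{a,b\}$ already violates (iii) and (iv). So assume $h(b,a)>0$.

Let $D=\{0,1,2,\dots\}$. For $j\in D$, let $g_j$ be the copy of $g$ that sends the integers below $j$ to $x$, the integer $j$ to $z$, and the integers above $j$ to $y$. Then
$$\sum_jg_j(s,t)=(t-s)\,g(x,y)-\gamma,\qquad s<t.$$
Similarly, sum over $j$ the copies of $h$ that send the integers up to $j$ to $a$ and the others to $b$. The result equals $(t-s)h(a,b)$ for $s<t$. Exchanging $a$ and $b$ gives $(t-s)h(b,a)$.

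These three sums are finite on each $k$-tuple, so they belong to $\mathcal C(D)$. Adding to the first a suitable nonnegative multiple of one of the other two, we obtain $f\in\mathcal C(D)$ with
$$f(s,t)=\frac\gamma2\,(t-s)-\gamma,\qquad s<t.$$
Thus $f(s,s+1)=-\gamma/2$ for all $s$, while $f(s,t)\to+\infty$ as $t\to\infty$.

With the discrete metric, (iv) fails for $\varepsilon<\gamma/2$. If instead we keep $0$ and identify each $t\ge1$ with $1/t\in\mathbb R$, then $D$ is compact and every $f(s,\cdot)$ is lower semicontinuous. Hence (iii) fails. □

## 4 Existence of equilibria when the diagonal is free

In [8] the values $f(x,x)$ are unrestricted. This makes no difference for (1), since resetting them to zero preserves both (1) and the solution set. For general conditions the difference is essential. In this section bifunctions are real and need not vanish on the diagonal.

**Theorem 4.1.** *There is no algorithm for the following task. Given $k$ and finitely many inequalities*
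$$\sum_{a,b=1}^kc_{ab}\,f(x_a,x_b)\ge0,\qquad\forall x_1,\dots,x_k\in D,$$
*with integer coefficients, decide whether (EP) has a solution for every compact metric space $D$ and every continuous $f$ satisfying them.*

The proof uses two-counter machines. In each non-halting state, such a machine either increments a counter, or tests a counter and decrements it if it is positive. It then moves to a prescribed state, which may depend on the outcome of the test. It is undecidable whether a given machine halts when started with both counters at zero [15].

We first describe the run of a machine by sets of integers. A *rule* is an implication involving integer variables $t_u$ and unknown sets. Each premise has the form $t_v-t_u=1$ or $t_v-t_u\in X$, and the conclusion has the second form. We require the premises to form a connected graph on the variables. A *fact* is a statement "$t\in X$". It is *derivable* if it follows by finitely many applications of the rules.

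The four relations in (R2) below are adapted from Jeż [12]. The idea of simulating computations by such relations, and of storing several sets in one, is used in [13].

**Lemma 4.1.** *From a two-counter machine one can compute finitely many rules with the following properties.*

(i) *If the machine does not halt, there is an infinite sequence of derivable facts in which each fact is a premise of a rule application deriving the next.*

(ii) *If the machine halts, the rules are satisfied by finite sets of positive integers. Moreover, the true facts can be given positive integer ranks such that, in every instance of a rule with true premises, the conclusion has larger rank than each fact among the premises.*

*Proof.* Start the machine at time $1$. Let $q(\tau)$ be its state and $c_1(\tau),c_2(\tau)<\tau$ its counters at time $\tau$. Let $T\le\infty$ be the halting time. The unknown sets, with their intended values, are
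$$N_j=\{j\,4^\tau:0\le\tau\le T\}\qquad(j=1,2,3,6),$$
$$S_q=\{4^\tau:1\le\tau\le T,\ q(\tau)=q\},\qquad C_i=\{4^\tau-4^{c_i(\tau)}:1\le\tau\le T\}\qquad(i=1,2).$$
There are three groups of rules.

(R1) Chains of premises $t_v-t_u=1$ give the initial facts $1,4\in N_1$, $\ 2\in N_2$, $\ 3\in N_3$, $\ 4\in S_{q(1)}$, $\ 3\in C_1$ and $3\in C_2$.

(R2) Each of the following inclusions is a rule in four variables. The first is imposed for every non-halting state $q$.
$$(S_q+N_3)\cap(N_2+N_2)\subseteq N_1,\qquad(N_1+N_2)\cap(N_3+N_3)\subseteq N_6,$$
$$(N_1+N_1)\cap(N_2+N_6)\subseteq N_2,\qquad(N_1+N_2)\cap(N_6+N_6)\subseteq N_3.$$

(R3) For each transition from $q$ to $q'$, with the two outcomes of a test counted separately, take the premises
$$y-o\in S_q,\qquad y'-o\in N_1,\qquad y'-y\in N_3,$$
$$u_i-o\in N_1,\qquad u_i'-o\in N_1,\qquad y-u_i\in C_i\qquad(i=1,2).$$
For the counter $i$ concerned, add the premise $u_i'-u_i\in N_3$ for an increment, $u_i-u_i'\in N_3$ for a decrement, or $u_i-o=1$ for the outcome zero. For an unchanged counter, $u_i'$ is the same variable as $u_i$. These premises give three rules, with conclusions $y'-o\in S_{q'}$, $\ y'-u_1'\in C_1$ and $y'-u_2'\in C_2$.

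We check that the intended sets satisfy the rules. Comparing digits in base $4$ shows that the only instances of (R2) with true premises are, in order, the identities
$$1+3=2+2,\qquad4+2=3+3,\qquad4+4=2+6,\qquad4+8=6+6,$$
multiplied by $4^\tau$. In each case $\tau+1\le T$, so the conclusion is true.

A positive integer has at most one representation as $4^a-4^b$. Hence true premises in (R3) force
$$y-o=4^\tau,\quad y'-o=4^{\tau+1},\quad u_i-o=4^{c_i(\tau)},\quad u_i'-o=4^{c_i(\tau+1)},$$
where the transition is the one performed at time $\tau$. The conclusions are again true.

Give the fact $t\in N_j$ rank $t$. Give the facts of $S_q$ and $C_i$ belonging to time $\tau$ rank $4^\tau+1$. These ranks prove (ii).

If $T=\infty$, induction on $\tau$, using the instances just listed, shows that all intended facts are derivable. The sequence $4^\tau\in S_{q(\tau)}$ then proves (i). □

*Proof of Theorem 4.1.* Number the unknown sets $X_1,\dots,X_h$, and put $d_c=2^{2c-1}$ and $P=2^{2h+1}$. The nonzero differences of elements of $\{1,2,4,\dots,2^{2h}\}$ are distinct modulo $P$. Consequently,
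$$\text{if }t+d_c\text{ and }t+2d_c\text{ are both congruent to elements of this set, then }t\equiv0\pmod P. \tag{10}$$

We translate each rule into inequalities. Replace each variable $t_u$ by point variables $x_u^0,\dots,x_u^{P-1}$, and take one more point variable $x$. We use two kinds of terms.

- The *links* are the terms $f(x_u^i,x_u^{i+1})$ for $0\le i<P-1$, together with $f(x_u^{P-1},x_v^0)$ for each premise $t_v-t_u=1$.
- The two *tests* of a statement $t_v-t_u\in X_c$ are the terms $f(x_u^0,x_v^d)-f(x,x)/\mu$, for $d\in\{d_c,2d_c\}$.

Here $\mu=4\ell+2$, and $\ell$ is a bound on the total number of links and tests of any rule. For each rule and each of the two tests of its conclusion, impose
$$\text{test of the conclusion}\ \le\ 2\sum(\text{tests of the premises})+4\mu\sum(\text{links}). \tag{11}$$
Multiplication by $\mu$ makes the coefficients integers. We show that this system guarantees a solution exactly when the machine does not halt.

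*Suppose that the machine does not halt.* Assume that a continuous $f$ on a compact metric space satisfies (11) and has no equilibrium. The argument for (5) does not use the diagonal, so there is a sequence of some period $n$ with $f(x_i,x_{i+1})<0$ for all $i$. Put
$$g(t)=\frac1n\sum_{i=1}^nf(x_i,x_{i+t}).$$
Then $g$ is bounded, $g(1)=-\delta<0$, and the bifunction $g(t-s)$ on $\mathbb Z$ satisfies (11).

Define the *value* of a fact $t\in X_c$ as the larger of the two numbers $g(Pt+d)-g(0)/\mu$, for $d\in\{d_c,2d_c\}$. In an application of a rule, substitute $x_u^i=Pt_u+i$ in (11). Every link then equals $-\delta$. By induction, every derivable fact has negative value, and the value of a conclusion is at least $\delta$ below that of each fact among its premises. Lemma 4.1(i) now contradicts the boundedness of $g$.

*Suppose that the machine halts.* Take the sets and ranks of Lemma 4.1(ii), and let
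$$Y=\bigcup_c\big(PX_c+\{d_c,2d_c\}\big),\qquad B=\ell(4\mu+2).$$
Choose $n>2\ell\max Y$. On $D=\mathbb Z/n\mathbb Z$ define $f(x,y)=g(y-x)$, where
$$g(1)=-\delta,\qquad g(Pt+d)=1-\delta B^{\operatorname{rank}(t\in X_c)}\quad\big(t\in X_c,\ d\in\{d_c,2d_c\}\big),$$
and $g=\mu$ elsewhere, including at $0$. Choose $\delta>0$ so small that $g\ge1/2$ on $Y$ and $4\mu\ell\delta\le1$. Since $f(x,x+1)<0$ for every $x$, there is no equilibrium.

It remains to verify (11). Its left side is at most $\mu-1$. Every test is at least $-2$, and every link is at least $-\delta$. There are three cases.

(a) The arguments of some link have a difference other than $1$. That link is at least $1/2$, so the right side is at least $2\mu-1-4\ell\ge\mu-1$.

(b) In some test of a premise, the difference $x_v^d-x_u^0$ lies outside $Y\cup\{1\}$. That test equals $\mu-1$, so the right side is at least $2(\mu-1)-4\ell-1=\mu-1$.

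(c) All links have difference $1$, and all tests of premises have differences in $Y\cup\{1\}$. These pairs form a connected graph on the variables $x_u^i$, with at most $\ell$ edges. By the choice of $n$, the points can be lifted to integers with the same differences. By (10), after a translation we have $x_u^i=Pt_u+i$, where $(t_u)$ satisfies all premises of the rule. The conclusion is therefore true, with some rank $\rho\ge1$, and the facts among the premises have rank at most $\rho-1$. The left side of (11) equals $-\delta B^\rho$, and the right side is at least
$$-2\ell\delta B^{\rho-1}-4\mu\ell\delta\ge-\delta B^\rho.$$

Thus (11) holds in every case. An algorithm for the task in the theorem would therefore decide the halting problem. □
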